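# Stability estimates without support constraints for near-field phase retrieval with astigmatic Gaussian beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maretzke and Hohage showed that linearized near-field phase retrieval is well-posed for compactly supported objects, and noted that extended objects need another source of stability. We show that the illumination can supply it. We consider coherent Gaussian beams in two lateral dimensions and holograms on full detector planes. Errors of the exit wave (modulo a constant phase) and of the measured amplitudes are taken in $L^2$.

The linearized problem is ill-posed for two holograms, and for any finite number of holograms if the beam is round or simply astigmatic. For every generally astigmatic beam, it is well-posed on all of $L^2$ for a dense set of triples of distances. The largest stability constant of a Gaussian beam with three holograms is exactly $1-1/\sqrt2$. For generally astigmatic cone beams at large Fresnel number $\mathfrak f$ and suitably tuned distances, the constant is of order $\mathfrak f^{-1}$.

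For the nonlinear problem and any three distinct distances, a dense set of wave fields is determined among all square-integrable fields with a Lipschitz estimate, whose constant depends on the field. The proofs relate twin images to a spectral gap in the rotation group.

## 1. Introduction

Propagation-based phase contrast imaging recovers the phase shifts and attenuation caused by a specimen from near-field diffraction patterns, called holograms. Its mathematical theory relies largely on the specimen being surrounded by empty space. A compactly supported object is determined by one hologram [15]. Maretzke and Hohage [17] proved that the linearized problem is then well-posed. For complex-valued objects, their stability bound decays exponentially in the Fresnel number $\mathfrak f$ for one hologram, and like $\mathfrak f^{-1}$ for two. Finite detectors are treated in [16].

Many specimens extend beyond the beam, and these estimates do not apply to them. Under plane-wave illumination further holograms do not restore well-posedness, since all phase contrast transfer functions vanish at frequency zero. Extended objects, non-plane illumination and the nonlinear model are listed as open directions in [17, §6].

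Without constraints, the task is to recover a solution of the free Schrödinger equation from its modulus at finitely many times. An interval of times gives uniqueness [20], and finitely many times suffice within special classes [12]. No finite set of times determines every $L^2$-function [7, 10], and uniform stability fails in infinite dimensions in great generality [1, 6]. The realistic goal is therefore a Lipschitz estimate at individual fields, valid against all competitors. Bertolini, de Dios Pont, Pineau, Taylor and Ramos [4] recently obtained such $L^2$-estimates at Gaussians and finite Hermite expansions for the short-time Fourier transform, whose data amount to a continuum of diffraction patterns. We know of no earlier estimate of this kind for finitely many holograms.

We show that three holograms suffice for such estimates on a dense set of fields. Each hologram confuses a perturbation of the beam with its twin image, as in [17, §3]. For a Gaussian beam, the twin-image maps of different detector planes act on the beam modes through rotations of a sphere. For ordinary beams these rotations share an axis, and some modes are almost invisible in all planes. For beams with general astigmatism [2] they can have a spectral gap, which gives contrast uniformly in the mode order.

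Astigmatism has been proposed before as a means of obtaining uniqueness [18]. Our spectral gaps come from the method of Lubotzky, Phillips and Sarnak [14] and from a theorem of Bourgain and Gamburd [5].

Section 2 introduces the inverse problems and states the results. Sections 3 and 4 analyze the linearized and the nonlinear problem, and §5 discusses their scope.

## 2. Imaging problems and main results

### 2.1. Physical model

A thin object with phase shift $\phi$ and attenuation $\mu$ turns an illumination $p$ into the exit wave $u=pe^{h}$, where $h=-i\phi-\mu$. Propagation is described by the unitary Fresnel propagator on $L^2=L^2(\mathbb R^2)$,

$$
\mathcal D_tu=\mathcal F^{-1}\big(e^{-it|\xi|^2/2}\mathcal Fu\big)
=\frac{e^{i|x|^2/(2t)}}{it}\,\mathcal F\big(e^{i|\cdot|^2/(2t)}u\big)(x/t).\tag{2.1}
$$

The second form requires $t\ne0$. The dimensionless distance $t$ is the reciprocal Fresnel number. For distinct $t_1,\dots,t_K\in\mathbb R$, our data are the square roots of the holograms,

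$$F(u)=(|\mathcal D_{t_j}u|)_{j=1}^K\in (L^2)^K .$$

On this scale photon noise has approximately constant variance. We write $\|\cdot\|$ for the Hilbert norms of $L^2$ and $(L^2)^K$, and abbreviate subscripts $t_j$ by $j$.

A *Gaussian beam* is a function

$$p(x)=c\exp\big(-\tfrac12x^TQ^{-1}x\big),\qquad Q=W+iZ,\qquad\|p\|=1,$$

with real symmetric $2\times2$ matrices $W>0$ and $Z$. The propagated beam $P_t=\mathcal D_tp$ is Gaussian with matrix $Q_t=Q+it$.

We call $p$ *twisted* if $WZ\neq ZW$, or equivalently if $\operatorname{Re}Q^{-1}$ and $\operatorname{Im}Q^{-1}$ do not commute. This is general astigmatism: the intensity ellipse is not aligned with the principal curvatures of the wave front. The remaining beams are round or simply astigmatic.

### 2.2. Weak object limit and inverse problems

For a weak object, $u\approx p+v$ with $v=ph$. By dominated convergence, the derivative of $F$ at $p$ in the direction $v$ is the real-linear map

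$$Tv=(T_jv)_{j=1}^K,\qquad T_tv=\operatorname{Re}\big(\overline{P_t}\,\mathcal D_tv\big)/|P_t| .$$

A constant phase shift is invisible, $T(ip)=0$, so we factor it out.

**Inverse Problem 1 (weak extended objects).** Recover $v\in L^2$ with $\operatorname{Im}\langle v,p\rangle=0$ from noisy data $Tv+\boldsymbol\epsilon$.

Its stability constant is

$$C(p;t_1,\dots,t_K)=\inf\{\|Tv\|:\ \|v\|=1,\ \operatorname{Im}\langle v,p\rangle=0\},$$

and we call the problem well-posed if $C>0$.

**Inverse Problem 2 (nonlinear phase retrieval).** Recover $u\in L^2$, up to a constant phase, from noisy data $F(u)+\boldsymbol\epsilon$.

We call $u$ *stable* if there is $c>0$ with

$$\|F(\tilde u)-F(u)\|\ \ge\ c\min_{|\lambda|=1}\|\tilde u-\lambda u\|\qquad\text{for all }\tilde u\in L^2.\tag{2.2}$$

The competitor $\tilde u$ is subject to no support, smoothness or smallness assumption. Taking $\tilde u=p+\varepsilon v$ shows that $p$ can only be stable if $C>0$.

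All triples of distances are equivalent in the following sense. Propagation translates the $t_j$, dilation rescales them, and (2.1) gives

$$|\mathcal D_t(e^{i\gamma|\cdot|^2/2}u)|(x)=m^{-1}|\mathcal D_{t/m}u|(x/m),\qquad m=1+\gamma t>0.\tag{2.3}$$

For $t_1<t_2=0<t_3$, the choice $\gamma=-(t_1^{-1}+t_3^{-1})/2$ makes the distances equally spaced. These unitary operations preserve the class of Gaussian beams and all stability constants.

### 2.3. Stability estimates

**Theorem 2.1 (Well-posedness of Inverse Problem 1).** *Let $p$ be a Gaussian beam.*

*(a) If $K\le2$, or if $p$ is not twisted, then $C=0$.*

*(b) If $p$ is twisted, the triples $(t_1,t_2,t_3)$ with $C>0$ are dense in $\mathbb R^3$.*

*(c) For any three distinct distances, the maximum of $C$ over all Gaussian beams is $1-1/\sqrt2$. For the distances $(-1,0,1)$ it is attained by*

$$W=\begin{pmatrix}1/n_+&0\\0&1/n_-\end{pmatrix},\quad Z=20^{-1/4}\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad n_\pm=\sqrt{10+2\sqrt5}\pm\sqrt{10}.\tag{2.4}$$

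We call a setup *nonresonant* if, for $j\ne k$, no eigenvalue of $Q_j\overline{Q}_j^{\,-1}\overline Q_kQ_k^{-1}$ is a root of unity. The optimal setup (2.4) is nonresonant, as shown in §3.4.

Near-field experiments use diverging beams at large Fresnel numbers. To model them, fix real symmetric matrices $A>0$ and $B\ge0$ with $AB\ne BA$, and put

$$Q^{-1}=A-i\mathfrak fB,\qquad t_j=\tau_j/\mathfrak f,\qquad \tau_j>0.\tag{2.5}$$

The beam width and the magnifications $1+\tau_jB$ are then independent of $\mathfrak f$.

**Theorem 2.2 (Large Fresnel numbers).** *Consider the setup (2.5) with $K=3$.*

*(a) Let $I_1,I_2,I_3\subset(0,\infty)$ be disjoint compact intervals of positive length. There are $c,c'>0$ such that, for all sufficiently large $\mathfrak f$,*

$$c\,\mathfrak f^{-1}\le\sup_{\tau_j\in I_j}C\le c'\,\mathfrak f^{-1}.$$

*(b) If $A$, $B$ and the distinct numbers $\tau_j$ are rational, then for all sufficiently large rational $\mathfrak f$ the setup is nonresonant and $C>0$.*

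Thus three tuned distances give, without any support constraint, the rate that [17] obtains from two holograms with one.

**Theorem 2.3 (Stability of Inverse Problem 2).** *Let $K=3$.*

*(a) Suppose that $C>0$ and that the setup is nonresonant. Then there are $\delta,c>0$ such that (2.2) holds for every $u$ with $|\mathcal D_j(u-p)|\le\delta|P_j|$ for $j=1,2,3$.*

*(b) For any three distinct distances, the stable fields are dense in $L^2(\mathbb R^2)$.*

Part (b) assumes nothing about the strength of the object. "Dense" cannot be replaced by "all", as one sees by tensoring the counterexamples of [7, 10] with a fixed function.

## 3. Stability analysis of Inverse Problem 1

### 3.1. Principal approach

The twin image of $v$ in the plane $t$ is

$$J_tv=\mathcal D_t^{-1}\Big(\frac{P_t}{\overline{P_t}}\,\overline{\mathcal D_tv}\Big).$$

The map $J_t$ is an antiunitary involution, and $\|T_tv\|=\frac12\|v+J_tv\|$. With $\mathbf J=\sum_jJ_j$ we obtain

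$$\|Tv\|^2=\tfrac12\big(K\|v\|^2+\operatorname{Re}\langle\mathbf Jv,v\rangle\big).\tag{3.1}$$

We compute $J_t$ in the Bargmann–Fock representation [11]. Set

$$M_t=W^{-1/2}(Z+t)W^{-1/2},\qquad S_t=(1+iM_t)(1-iM_t)^{-1}=W^{-1/2}Q_t\overline Q_t^{\,-1}W^{1/2}.$$

Let $s_tz=S_t\bar z$ for $z\in\mathbb C^2$, and let $H_n$ be the $n$-th symmetric tensor power of $\mathbb C^2$.

**Lemma 3.1.** *There is a unitary identification $L^2\cong\bigoplus_{n\ge0}H_n$ under which $H_0=\mathbb Cp$ and $J_t=\bigoplus_n s_t^{\otimes n}$ for all $t$. Moreover,*

$$C^2=\tfrac12\Big(K-\sup_{n\ge1}\big\|\mathbf J|_{H_n}\big\|\Big)=\inf_{n\ge1}\ \min_{v\in H_n,\,\|v\|=1}\|Tv\|^2.\tag{3.2}$$

*Proof.* The Hermite generating functions

$$b_z(y)=\pi^{-1/2}\exp\big(-\tfrac12|y|^2+\sqrt2\,z^Ty-\tfrac12z^Tz\big),\qquad z\in\mathbb C^2,$$

have dense span and satisfy $\langle b_z,b_{z'}\rangle=\exp(z^T\overline{z'})$. Put $e_z(x)=e^{z^Tz/2}p(x-\sqrt2W^{1/2}z)$, so that $\mathcal D_te_z(x)=e^{z^Tz/2}P_t(x-\sqrt2W^{1/2}z)$.

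Define a unitary map $\Phi_t$ as follows: apply $\mathcal D_t$, multiply by $|P_t|/P_t$, substitute $x=W^{1/2}(1+M_t^2)^{1/2}y$, and normalize by a positive constant. Expanding the exponent with $Q_t=W^{1/2}(1+iM_t)W^{1/2}$ gives

$$\Phi_te_z=b_{R_tz},\qquad R_t=(1-iM_t)(1+M_t^2)^{-1/2}.\tag{3.3}$$

The matrix $R_t$ is symmetric and unitary, and $R_t^{-2}=S_t$. Hence $e_z\mapsto(z^{\otimes n}/\sqrt{n!})_n$ extends to a unitary map. Since $\Phi_tJ_tv=\overline{\Phi_tv}$ and $\overline{b_z}=b_{\bar z}$, we get $J_te_z=e_{s_tz}$.

The operator $\mathbf J$ is symmetric for the real inner product and anticommutes with $i$. Its spectrum on each $H_n$ is therefore symmetric about zero. Also $\mathbf Jp=Kp$. Now (3.2) follows from (3.1). ∎

### 3.2. Reduction to rotations of the sphere

Write $\det(1+iM_t)=r_te^{i\alpha_t}$ with $r_t>0$, and define the unit vector

$$\nu_t=r_t^{-1}\big(1+\det M_t,\ (M_t)_{11}-(M_t)_{22},\ 2(M_t)_{12}\big).\tag{3.4}$$

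We view the quaternions as the real multiples of $SU(2)$, and identify $(a,b,c)\in\mathbb R^3$ with the pure quaternion $\left(\begin{smallmatrix}-ic&a+ib\\-a+ib&ic\end{smallmatrix}\right)$. The antilinear map $\kappa z=(-\bar z_2,\bar z_1)$ commutes with the quaternions, and $\kappa^2=-1$. Cramer's rule gives

$$S_t=r_t^{-1}e^{i\alpha_t}\big(1+\det M_t+i(M_t-\operatorname{adj}M_t)\big),$$

which means

$$s_t=e^{i\alpha_t}\nu_t\kappa,\qquad s_ts_{t'}=-e^{i(\alpha_t-\alpha_{t'})}\nu_t\nu_{t'}.\tag{3.5}$$

Let $\rho_t\in SO(3)$ be the half-turn about $\nu_t$, that is, conjugation by $\nu_t$. Then $\rho_t\rho_{t'}$ is a rotation about $\nu_t\times\nu_{t'}$ by twice the angle between these vectors.

**Lemma 3.2.** *If $p$ is twisted, the vectors $\nu_t$ at any three distinct distances are linearly independent.*

*Proof.* Rotating the lateral coordinates rotates all $\nu_t$ together, so we may take $W^{-1}=\operatorname{diag}(a,b)$. Twistedness means $a\ne b$ and $(M_0)_{12}\ne0$. The three coefficient vectors in

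$$r_t\nu_t=t^2(ab,0,0)+t\,(*,a-b,0)+(*,*,2(M_0)_{12})$$

are then independent. The Vandermonde determinant gives the claim. ∎

We say that two rotations $g,g'$ have *gap* $\eta>0$ if

$$\|\pi(g)f-f\|+\|\pi(g')f-f\|\ge\eta\|f\|$$

for all vectors $f$ in all nontrivial irreducible unitary representations $\pi$ of $SO(3)$. The next lemma shows that a gap gives stability whatever the phases $\alpha_t$ are.

**Lemma 3.3.** *If two words in $\rho_1,\rho_2,\rho_3$ of even length at most $\ell$ have gap $\eta$, then $C\ge\eta/(8\ell)$.*

*Proof.* Let $v\in H_n$ be a unit vector with $n\ge1$, and put $\varepsilon=\|Tv\|$. For either word, the corresponding word $G$ in the $J_j$ satisfies $\|Gv-v\|\le2\ell\varepsilon$.

Consider the traceless operator $X=vv^*-(n+1)^{-1}$ on $H_n$. Its Hilbert–Schmidt norm is at least $1/\sqrt2$, and

$$\|GXG^{-1}-X\|_{HS}^2=2\big(1-|\langle Gv,v\rangle|^2\big)\le2\|Gv-v\|^2.$$

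The scalar factors in (3.5) cancel under conjugation. By Schur's lemma, the traceless operators form a representation of $SO(3)$ without invariant vectors. Hence $\eta/\sqrt2\le4\sqrt2\,\ell\varepsilon$, and (3.2) applies. ∎

### 3.3. Obstructions to stability

The following bound is an analogue of Kesten's bound for random walks [13].

**Proposition 3.4.** *For every Gaussian beam and $K\ge2$, we have $C\le(\sqrt{K-1}-1)/\sqrt2$.*

*Proof.* Fix $l$. On $H_n$, the operator $\mathbf J^{2l}$ is a sum of terms $g^{\otimes n}$, where $g\in U(2)$ runs over the words of length $2l$ in the $s_j$. If $g$ has eigenvalues $a\ne b$, the trace is $(a^{n+1}-b^{n+1})/(a-b)$, which is bounded in $n$. If $g$ is a scalar $a$, the trace is $(n+1)a^n$.

By Dirichlet's approximation theorem, let $n\to\infty$ along a sequence on which $a^n\to1$ for all these scalars. Comparing norm and normalized trace shows that $\sup_n\|\mathbf J|_{H_n}\|^{2l}$ is at least the number of words that cancel using $s_j^2=1$. There are at least $\frac1{l+1}\binom{2l}l(K-1)^l$ such words. Letting $l\to\infty$ gives $\sup_n\|\mathbf J|_{H_n}\|\ge2\sqrt{K-1}$. Insert this in (3.2). ∎

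*Proof of Theorem 2.1(a).* The case $K=2$, and hence $K=1$, follows from Proposition 3.4. If $p$ is not twisted, the $S_j$ have a common real unit eigenvector $z$, with eigenvalues $\lambda_j$. For $v=iz^{\otimes n}$ we get $\|T_jv\|=\frac12|1-\lambda_j^n|$. Dirichlet's theorem makes these numbers simultaneously as small as we wish. ∎

### 3.4. Optimality

We attain the bound of Proposition 3.4 by the method of [14], which was first used for three-regular trees in [8]. The additional point here is that the phases in (3.5) must come from a congruence character.

We use the following published fact. Let $N$ be a positive definite, integer-valued quadratic form on a lattice $\mathcal O$ of rank four. Let $\psi$ be a periodic function on $\mathcal O$, and let $Y$ be a homogeneous polynomial of degree $n\ge1$ that is harmonic with respect to $N$. Then

$$\sum_{y\in\mathcal O,\ N(y)=m}\psi(y)Y(y)=O\big(m^{(n+1)/2+\varepsilon}\big)\qquad\text{for every }\varepsilon>0.\tag{3.6}$$

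Indeed, these sums are the coefficients of a cusp form of weight $n+2$ on a congruence subgroup [21, §2], so Deligne's bound [9] applies. No uniformity in $n$ is needed.

**Proposition 3.5.** *Let $\nu_1,\nu_2,\nu_3$ be unit vectors with pairwise inner products $-1/4$. Let $s_j=\zeta_j\nu_j\kappa$, where $\zeta_j^5=1$ and $\zeta_2=1$. Then $\|\sum_js_j^{\otimes n}\|\le2\sqrt2$ on $H_n$ for every $n\ge1$.*

*Proof.* Put $a_j=\sqrt2\,\nu_j$, $\sigma=a_1+a_2+a_3$ and $\omega=(1+\sigma)/2$. After exchanging the labels 1 and 3 if necessary, quaternion multiplication gives

$$a_j^2=-2,\qquad a_ja_k+a_ka_j=1\ \ (j\ne k),\qquad a_1a_2=a_3+\omega\ \text{ and cyclically}.$$

Thus the lattice $\mathcal O$ with basis $a_1,a_2,a_3,\omega$ is a ring. It is closed under conjugation, and $N(y)=y\bar y$ is integer-valued on it.

*Reduction modulo 2.* The relations identify $\mathcal O/2\mathcal O$ with the $2\times2$ matrices over $\mathbb F_2$. The $a_j$ become the three nonzero nilpotent matrices, whose images are the three lines of $\mathbb F_2^2$.

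If $y\notin2\mathcal O$ has even norm, it has rank one modulo 2. Hence $ya_j\in2\mathcal O$, or equivalently $y\in\mathcal Oa_j$, for exactly one $j$. By induction, every $y\notin2\mathcal O$ of norm $2^L$ is uniquely a unit times a reduced word $a_{j_1}\cdots a_{j_L}$, meaning that adjacent indices differ. Conversely, reduced words are nonzero modulo 2.

*Reduction modulo 5.* Put $f_j=2a_j+\sigma$. Then $2a_1a_2=1+f_3$ and $2a_2a_1=1-f_3$, and cyclically. Modulo $5\mathcal O$ we have $f_1+f_2+f_3\equiv0$ and $f_j^2=-15\equiv0$. Furthermore,

$$(1+f_3)(1+f_1)=-8a_1a_3\equiv1-f_2.$$

So $f_3f_1\equiv0$, and $f_1f_3\equiv0$ by conjugation. Since $f_1,f_3$ are independent modulo 5, the classes $1+bf_3-b'f_1$ form a multiplicative group $\Gamma\cong\mathbb F_5^2$. Its character

$$\chi(1+bf_3-b'f_1)=(\zeta_1^b\zeta_3^{b'})^n$$

satisfies $\chi(2a_ja_k)=(\zeta_j\bar\zeta_k)^n$.

A unit $y$ whose class lies in $\Gamma$ has $(y-1)^2\equiv0$, so 5 divides $N(y-1)\le4$. Hence $y=1$.

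*Counting words.* Let $8\mid L$, so that $2^{L/2}\equiv1\pmod5$. Every reduced word of length $L$ then has its class in $\Gamma$. Let $\psi(y)=\chi(y)$ if $y\notin2\mathcal O$ and the class of $y$ lies in $\Gamma$, and let $\psi(y)=0$ otherwise. This function is periodic modulo $10\mathcal O$.

Let $\mathbf J_L$ be the sum of all reduced words of length $L$ in the $s_j^{\otimes n}$. The two reductions show that

$$\mathbf J_L=2^{-nL/2}\sum_{N(y)=2^L}\psi(y)\,y^{\otimes n}.$$

The matrix entries of $y^{\otimes n}$ on $H_n$ are harmonic of degree $n$. So (3.6) gives $\|\mathbf J_L\|=O(2^{L(1/2+\varepsilon)})$ for $8\mid L$.

For all lengths, one has $\mathbf J_2=\mathbf J_1^2-3$ and $\mathbf J_{L+1}=\mathbf J_1\mathbf J_L-2\mathbf J_{L-1}$ for $L\ge2$. On an eigenvector of $\mathbf J_1$ with eigenvalue $\lambda$, the eigenvalues of $\mathbf J_L$ therefore have the generating function $(1-z^2)/(1-\lambda z+2z^2)$. If $|\lambda|>2\sqrt2$, they are asymptotic to a nonzero multiple of $r^L$ with $|r|>\sqrt2$. This contradicts the bound above. ∎

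*Proof of Theorem 2.1(c).* By (2.3) it suffices to treat the distances $(-1,0,1)$. For the beam (2.4),

$$M_t=\begin{pmatrix}n_+t&1\\1&n_-t\end{pmatrix},\qquad\det(1+iM_0)=2,\qquad\det(1+iM_{\pm1})=-8e^{\mp2\pi i/5}.$$

By (3.4) and (3.5), $s_t$ has the form $\zeta\nu\kappa$ with

$$\zeta=1,\ \ \nu=(0,0,1)\quad(t=0),\qquad\quad\zeta=e^{\mp2\pi i/5},\ \ \nu=-\tfrac14(\sqrt5,\pm\sqrt{10},1)\quad(t=\pm1).$$

These vectors have pairwise inner products $-1/4$. Proposition 3.5 and (3.2) give $C^2\ge(3-2\sqrt2)/2=(1-1/\sqrt2)^2$. Proposition 3.4 gives the reverse inequality for every beam. ∎

For this beam, $S_jS_k^{-1}=s_js_k$ has eigenvalues $\zeta_j\bar\zeta_ke^{\pm i\beta}$ with $2\cos\beta=-1/2$. As $-1/2$ is not an algebraic integer, $\beta/\pi$ is irrational. The setup is thus nonresonant.

### 3.5. Stability result for arbitrary twisted beams

Put $\vartheta=2\arccos(1/4)$, which is an irrational multiple of $\pi$.

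**Corollary 3.6.** *Two rotations by $\vartheta$ whose axes meet at the angle $\arccos(1/3)$ have gap $3-2\sqrt2$.*

*Proof.* Up to inversions and a common conjugation, they are $\rho_1\rho_2$ and $\rho_3\rho_2$ for the vectors of Proposition 3.5. That proposition, with $\zeta_j=1$ and even $n$, gives

$$\|\pi(\rho_1\rho_2)+1+\pi(\rho_3\rho_2)\|\le2\sqrt2$$

for every nontrivial irreducible $\pi$. Apply the triangle inequality. ∎

We now produce this pair of rotations by adjusting two distances.

**Lemma 3.7.** *Let $p$ be twisted. Fix $t_2$ and disjoint compact intervals $I_1,I_3$ not containing it. Suppose that:*

- *on each interval, $\beta(t)=\angle(\nu_t,\nu_{t_2})$ covers a range of length at least $\Delta>0$;*
- *for $t_1\in I_1$ and $t_3\in I_3$, the axes of $\rho_{t_1}\rho_{t_2}$ and $\rho_{t_3}\rho_{t_2}$ meet at an angle of at least $\gamma_0>0$.*

*Then $C\ge c(\gamma_0)\Delta$ for some $t_1\in I_1$ and $t_3\in I_3$, where $c(\gamma_0)>0$.*

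*Proof.* Let $a=\lceil\pi/\Delta\rceil$ and $g(t)=(\rho_t\rho_{t_2})^a$. Its rotation angle $2a\beta(t)$ takes every value modulo $2\pi$ on each interval. Choose $t_1$ such that $g_1=g(t_1)$ is a rotation by $\vartheta$, with axis $e$. Choose $t',t''\in I_3$ such that $g(t')=1$ and $g(t'')$ is a half-turn. Let $\gamma\in[\gamma_0,\pi/2]$ be the angle between the axis of this half-turn and $e$.

Let $k$ be the least integer with $2k\gamma\ge\pi/2$. Then $2k\gamma\le\pi$. If $\sigma$ is the half-turn about $e$, the rotation $(g(t'')\sigma)^k$ moves $e$ through the angle $2k\gamma$.

Since $\vartheta/\pi$ is irrational, powers of $g_1$ approximate $\sigma$. So there is $m$, bounded in terms of $\gamma_0$, for which

$$h(t)=(g(t)g_1^m)^k$$

moves $e$ through more than $\arccos(1/3)$ at $t=t''$. At $t=t'$ it fixes $e$. By continuity, it moves $e$ through exactly $\arccos(1/3)$ at some $t_3\in I_3$.

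Corollary 3.6 applies to $g_1$ and $h(t_3)g_1h(t_3)^{-1}$. These are even words of length $O_{\gamma_0}(1/\Delta)$, so Lemma 3.3 finishes the proof. ∎

*Proof of Theorem 2.1(b).* Take arbitrarily small intervals $I_1,I_3$ around two of three given distinct distances. Lemma 3.2 and compactness give $\gamma_0>0$. The function $t\mapsto\nu_t\cdot\nu_{t_2}$ is analytic and nonconstant, so $\Delta>0$. Apply Lemma 3.7. ∎

### 3.6. Dependence on the Fresnel number

For part (b) of Theorem 2.2 we use the theorem of Bourgain and Gamburd [5]. It implies that two elements of $SU(2)$ with algebraic entries that generate a dense subgroup define rotations with a positive gap.

*Proof of Theorem 2.2.* Since $A=Q^{-1}W\overline Q^{\,-1}$, the matrix $\Xi=A^{-1/2}Q^{-1}W^{1/2}$ is unitary. For $t=\tau/\mathfrak f$ we have $Q^{-1}Q_t=1+\tau B+i\tau A/\mathfrak f$, and therefore

$$\Xi S_t\overline\Xi^{\,-1}=(1+iG_\tau/\mathfrak f)(1-iG_\tau/\mathfrak f)^{-1},\qquad G_\tau=\tau A^{1/2}(1+\tau B)^{-1}A^{1/2}.\tag{3.7}$$

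After this unitary change of basis we may replace $M_t$ by $G_\tau/\mathfrak f$. Then (3.4) gives, locally uniformly in $\tau$,

$$\nu_t=(1,\,g_\tau/\mathfrak f)+O(\mathfrak f^{-2}),\qquad g_\tau=\big((G_\tau)_{11}-(G_\tau)_{22},\,2(G_\tau)_{12}\big).$$

We claim that no three points $g_\tau$ are collinear. Let $b_1\ne b_2$ be the eigenvalues of $B$. Let $w_1,w_2\in\mathbb R^2\cong\mathbb C$ be the images of its unit eigenvectors under $A^{1/2}$. Then

$$g_\tau=\frac{\tau}{1+\tau b_1}w_1^2+\frac{\tau}{1+\tau b_2}w_2^2 .$$

The vectors $w_1,w_2$ are not parallel, and they are not orthogonal because $AB\ne BA$. So $w_1^2,w_2^2$ are independent over $\mathbb R$. Intersecting the curve with a line now gives a nontrivial polynomial equation of degree at most two, which proves the claim.

(a) Fix $\tau_2\in I_2$. The function $|g_\tau-g_{\tau_2}|^2$ is analytic and nonconstant. Hence Lemma 3.7 applies with $\gamma_0$ independent of $\mathfrak f$ and $\Delta\ge c/\mathfrak f$. This is the lower bound. For the upper bound, take a purely imaginary unit vector $v\in H_1$ in the new basis. Then (3.7) gives $\|T_tv\|\le\|G_\tau\|/\mathfrak f$.

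(b) For large $\mathfrak f$, the rotations $\rho_1\rho_2$ and $\rho_3\rho_2$ have different axes and angles in $(0,2\pi/5)$. By the classification of closed subgroups of $SO(3)$, they generate a dense subgroup. Their lifts have algebraic entries, so [5] and Lemma 3.3 give $C>0$.

By (3.7), $S_jS_k^{-1}$ is similar to $1+2i(G_{\tau_j}-G_{\tau_k})/\mathfrak f+O(\mathfrak f^{-2})$, where $G_{\tau_j}-G_{\tau_k}$ is definite. Its eigenvalues thus tend to 1 but differ from 1. It is also similar to a matrix over $\mathbb Q(i)$, so these eigenvalues have degree at most four over $\mathbb Q$. Only finitely many roots of unity have such a degree, and nonresonance follows. ∎

## 4. Stability analysis of Inverse Problem 2

In §§4.1–4.3 we assume that $K=3$, that $C>0$ and that the setup is nonresonant.

Theorem 2.3 does not follow from an inverse function theorem. A perturbation that is small in $L^2$ may still dominate the beam on part of the detector, and the linearization fails there. We show that the exceptional sets are too thin to hide the perturbation in all three planes.

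### 4.1. Preparations

**Lemma 4.1.** *If $u\in L^2$ and $F(u)=F(p)$, then $u=\lambda p$ with $|\lambda|=1$.*

*Proof.* Let $D=-i\nabla$. From $x\mathcal D_tu=\mathcal D_t(x+tD)u$ at two distances we get $xu,Du\in L^2$. The second moments of $|\mathcal D_tu|^2$ are quadratic polynomials in $t$, so three holograms determine their coefficients

$$\operatorname{Re}\langle x_au,x_bu\rangle,\qquad\operatorname{Re}\big(\langle x_au,D_bu\rangle+\langle x_bu,D_au\rangle\big),\qquad\operatorname{Re}\langle D_au,D_bu\rangle .$$

Since $Z$ is symmetric, these and $\|u\|$ determine

$$\|(x+iQD)u\|^2=\|(x-ZD)u\|^2+\|WDu\|^2-\operatorname{tr}W\,\|u\|^2 .$$

This quantity vanishes for $p$, and hence for $u$. Thus $\nabla(u/p)=0$. ∎

Call a sequence of sets $Y_n$ of finite measure *thin* if $\|\mathcal F1_{Y_n}\|_{L^4}\to0$. Subsets of thin sets are thin, because $\|\mathcal F1_Y\|_{L^4}^2$ is a constant multiple of $\|1_Y*1_{-Y}\|$.

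Call a bounded sequence $(a_n)$ in $L^2$ *concentrated* if for every $\eta>0$ there are a ball $\Omega$ and thin sets $Y_n$ with

$$\limsup_n\|a_n\|_{L^2(\mathbb R^2\setminus(\Omega\cup Y_n))}\le\eta .$$

This property is preserved by linear changes of variables and by unimodular multipliers.

**Lemma 4.2.** *If $(a_n)$ and $(a_n')$ are concentrated and weakly null, then $\langle\mathcal Fa_n,a_n'\rangle\to0$.*

*Proof.* Bounding the norm of $1_Y\mathcal F1_{Y'}\mathcal F^*1_Y$ by its Hilbert–Schmidt norm gives

$$\|1_Y\mathcal F1_{Y'}\|^4\le c\int(1_Y*1_{-Y})\,|\mathcal F1_{Y'}|^2\le c'\,\|\mathcal F1_Y\|_{L^4}^2\|\mathcal F1_{Y'}\|_{L^4}^2 .$$

Split each sequence into its parts on $\Omega$, on $Y_n\setminus\Omega$ and on the remainder. The pairing of the two ball parts tends to zero, since $1_{\Omega'}\mathcal F1_\Omega$ is compact. Pairings of a thin part with a thin or ball part tend to zero by the displayed bound. The remainders contribute $O(\eta)$. ∎

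The next step iterates the idea of [17, §3] of propagating a hologram once more to separate image and twin.

**Proposition 4.3.** *If $v_n\rightharpoonup0$ and each sequence $(T_jv_n)_n$ is concentrated, then $\|v_n\|\to0$.*

*Proof.* Fix $j\ne k$ and let $g=R_kR_j^{-1}$, with $R_t$ as in (3.3). The symmetric unitary matrix $g^Tg$ is similar to $S_jS_k^{-1}$. Its real and imaginary parts commute, so

$$g^Tg=O^T\Theta^2O,\qquad\Theta=\operatorname{diag}(e^{i\theta_1},e^{i\theta_2}),$$

with $O$ real orthogonal. The matrix $gO^T\Theta^{-1}$ is unitary and complex orthogonal, and hence real.

After orthogonal changes of coordinates in the two planes, we therefore have $\Phi_k=\mathcal G\Phi_j$, where $\mathcal Gb_z=b_{\Theta z}$. This is a fractional Fourier transform in each variable, and $\overline{\mathcal Gw}=\mathcal G^{-1}\bar w$.

By nonresonance, $\theta_1/\pi$ and $\theta_2/\pi$ are irrational. By Mehler's formula, every power $\mathcal G^l$ with $l\neq0$ is then the Fourier transform up to unimodular multipliers and a normalized linear change of variables.

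Put $w_n=\Phi_jv_n$, $a_n=\operatorname{Re}w_n$ and $a_n'=\operatorname{Re}\mathcal Gw_n$. The last two are $T_jv_n$ and $T_kv_n$ in new coordinates. Since $\mathcal G^2w_n-w_n=2(\mathcal Ga_n'-a_n)$, we have

$$\mathcal G^{2L}w_n-w_n=2\sum_{l=0}^{L-1}\big(\mathcal G^{2l+1}a_n'-\mathcal G^{2l}a_n\big).$$

For fixed $L$, Lemma 4.2 shows that the $2L$ summands are asymptotically orthogonal. Hence

$$\limsup_n\big(\|a_n\|^2+\|a_n'\|^2\big)\le L^{-1}\sup_n\|v_n\|^2.$$

Letting $L\to\infty$ gives $Tv_n\to0$. As $\langle v_n,p\rangle\to0$ and $C>0$, we conclude that $v_n\to0$. ∎

### 4.2. From uniqueness to stability

Let $\mathcal W$ be the space of $w\in L^2$ for which each $\mathcal D_jw/P_j$ is continuous and tends to zero at infinity. For $u\in p+\mathcal W$, define the bounded real-linear operator

$$L_uv=\big(\operatorname{Re}(\overline{\mathcal D_ju}\,\mathcal D_jv)/|P_j|\big)_{j=1}^3 .$$

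**Proposition 4.4.** *Let $u_0\in p+\mathcal W$. Suppose that*

*(i) $F(u_0)$ determines $u_0$ in $L^2$ up to a constant phase, and*

*(ii) $\ker L_{u_0}=i\mathbb Ru_0$.*

*Then there are $\delta,c>0$ such that (2.2) holds for all $u$ with $|\mathcal D_j(u-u_0)|\le\delta|P_j|$, $j=1,2,3$.*

*Proof.* Otherwise there are $u_n,\tilde u_n$ with $\sup_x|\mathcal D_j(u_n-u_0)/P_j|\to0$ and

$$\varepsilon_n:=\|\tilde u_n-u_n\|=\min_{|\lambda|=1}\|\tilde u_n-\lambda u_n\|>0,\qquad r_n:=\frac{F(\tilde u_n)-F(u_n)}{\varepsilon_n}\to0 .$$

The unit vectors $v_n=(\tilde u_n-u_n)/\varepsilon_n$ satisfy $\operatorname{Im}\langle v_n,u_n\rangle=0$.

*Step 1: $\varepsilon_n\to0$.* The bound $\varepsilon_n\le2\|u_n\|+\varepsilon_n\|r_n\|$ shows that $\varepsilon_n$ is bounded. Thus $F(\tilde u_n)\to F(u_0)$.

A bounded set in $L^2$ is precompact if its elements and their Fourier transforms have uniformly small tails [19]. By (2.1), applied between two detector planes, $(\tilde u_n)$ is therefore precompact. By (i), its limit points are unimodular multiples of $u_0$. Hence $\varepsilon_n\to0$.

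*Step 2: $v_n\rightharpoonup0$.* Fix $j$. Write $U=\mathcal D_ju_n$, $V=\mathcal D_jv_n$, $P=P_j$ and $\varepsilon=\varepsilon_n$, and let $r$ be the $j$-th component of $r_n$. Then

$$2\operatorname{Re}(\bar UV)+\varepsilon|V|^2=r\,\big(|U|+|U+\varepsilon V|\big).\tag{4.1}$$

So $\operatorname{Re}(\bar UV)\to0$ in $L^1$. Every weak limit point $v$ of $(v_n)$ thus satisfies $L_{u_0}v=0$ and $\operatorname{Im}\langle v,u_0\rangle=0$. By (ii), $v=0$.

*Step 3: $(T_jv_n)$ is concentrated.* Fix $\eta\in(0,1)$. Choose a ball $\Omega$ outside which $|U-P|\le\eta|P|$ for large $n$. We cover its complement by three sets.

On $\{\varepsilon|V|\le\eta|P|\}$, identity (4.1) gives $|T_jv_n|\le3|r|+2\eta|V|$. This part has norm $O(\eta)+o(1)$.

On $\{|P|<\eta\varepsilon\}$, we have $|T_jv_n|\le|V|\le|r|+4|P|/\varepsilon$. A two-dimensional Gaussian satisfies $\int_{|P|<s}|P|^2=s^2/\max|P|^2$ for small $s$. So this part also has norm $O(\eta)+o(1)$.

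It remains to show that the sets $Y_n=\{\varepsilon|V|>\eta|P|,\ |P|\ge\eta\varepsilon\}$ are thin. Fix $\Lambda>1$. On $Y_n\cap\{|P|\ge\Lambda\varepsilon\}$ we have $|V|>\eta\Lambda$, so this set has measure at most $(\eta\Lambda)^{-2}$. By the Hausdorff–Young inequality, it contributes $O((\eta\Lambda)^{-3/2})$ to $\|\mathcal F1_{Y_n}\|_{L^4}$.

The rest of $Y_n$ lies in $\{\eta\varepsilon\le|P|<\Lambda\varepsilon\}$. In suitable linear coordinates, this is a round annulus of fixed area whose inner radius $\varrho_n$ tends to infinity. The Fourier transform of its indicator is bounded in $L^2$. By the decay of the Bessel function, it is also $O(\min\{1,(\varrho_n|\xi|)^{-1/2}\})$. Hence it tends to zero in $L^4$. Letting $\Lambda\to\infty$ shows that $(Y_n)$ is thin.

Proposition 4.3 now gives $v_n\to0$, which contradicts $\|v_n\|=1$. ∎

### 4.3. Strong objects

We verify (ii) and then (i) for a dense family of fields.

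**Lemma 4.5.** *For $w\in\mathcal W$, condition (ii) holds for $u_0=p+sw$ for all real $s$ outside a discrete set.*

*Proof.* Define $E(s)v=(L_{p+sw}v,\operatorname{Im}\langle v,p+sw\rangle)$. If $v_n\rightharpoonup0$ and $E(s)v_n\to0$, then $(T_jv_n)$ is concentrated, since $\mathcal D_jw/P_j$ vanishes at infinity. So $v_n\to0$ by Proposition 4.3. Hence $E(s)$ has closed range and finite-dimensional kernel.

Thus $E(s)^*E(s)$ is a polynomial family of Fredholm operators on $L^2$, viewed as a real Hilbert space. It is invertible at $s=0$ because $C>0$. A holomorphic Fredholm family on a connected domain that is invertible at one point is invertible off a discrete set [22, §XI.8]. Apply this to the complexification on a neighborhood of $\mathbb R$.

For the nonexceptional $s$, the kernel of $L_{p+sw}$ has dimension at most one, and it contains $i(p+sw)$. ∎

For (i) we use the classical principle that irreducibility of the complex zero set limits the ambiguities of phase retrieval [3].

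**Lemma 4.6.** *Let $g$ be a quadratic form on $\mathbb C^2$, and let $q$ be a polynomial of degree $d\ge1$ with leading form $q_d$. If $gq_d$ is a product of $d+2$ pairwise non-proportional linear forms, then the zero divisor of $e^g+q$ is irreducible and has multiplicity one.*

*Proof.* Choose coordinates with $g=z_1z_2$. The coefficients of $z_1^d$ and $z_2^d$ in $q$ are nonzero, so neither axis lies in the zero set. Off the axes we use the coordinates $z_1$ and $b=z_1z_2$. The divisor is then that of

$$\Pi(z_1,b)=z_1^d\big(q(z_1,b/z_1)+e^b\big).$$

This is a polynomial of degree $2d$ in $z_1$. Its leading coefficient is constant, and its constant term is nonzero for $b\ne0$. If the divisor split, then by Weierstrass preparation $\Pi$ would be a constant times a product of two monic polynomials in $z_1$ of positive degree, with coefficients holomorphic in $b\ne0$.

Put $b_n=2\pi in+\frac d2\log(2\pi in)$, so that $e^{b_n}b_n^{-d/2}\to1$. Locally uniformly,

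$$b_n^{-d}\,\Pi\big(b_n^{1/2}\zeta,\ b_n+\beta\big)\longrightarrow\Pi_\infty(\zeta,\beta)=\zeta^d\big(q_d(\zeta,1/\zeta)+e^\beta\big).$$

The rescaled roots are locally bounded. By Montel's theorem, $\Pi_\infty$ then has a factorization of the same kind with entire coefficients. Since $\partial_\beta\Pi_\infty\neq0$ on its zero set, the two factors have disjoint zero sets. So the zero set of $\Pi_\infty$ is disconnected.

However, this set is the covering of $\{\zeta\ne0:q_d(\zeta,1/\zeta)\ne0\}$ defined by $\beta=\log(-q_d(\zeta,1/\zeta))$. A loop around a simple zero of $q_d(\zeta,1/\zeta)$ changes $\beta$ by $2\pi i$. The covering is therefore connected, a contradiction. ∎

Suppose now that some Gaussian beam $p'$, with matrix $Q'$, is narrower than $p$ in all three planes:

$$\mathcal D_jp'/P_j=c_je^{-g_j},\qquad\operatorname{Re}g_j\ \text{positive definite}.\tag{4.2}$$

For a polynomial $q$ of degree $d$, we have $\mathcal D_t(qp')=q(x-tD)\mathcal D_tp'$. This is $\mathcal D_tp'$ times a polynomial of degree $d$ with leading form $q_d(Q'Q_t'^{-1}x)$. In particular, $qp'\in\mathcal W$.

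Call $q$ *regular* if $d\ge1$ and, for each $j$, this leading form and $g_j$ satisfy the hypothesis of Lemma 4.6. The forms $g_j$ are nondegenerate, so regular polynomials are dense among those of each degree $d\ge1$.

**Proposition 4.7.** *If $w=qp'$ with $q$ regular, then $u_0=p+w$ satisfies (i).*

*Proof.* Let $F(\tilde u)=F(u_0)$, and put $U_j=\mathcal D_ju_0$ and $\tilde U_j=\mathcal D_j\tilde u$. Each of these is the Fresnel transform of a function with Gaussian decay, namely the field in another plane. So each extends to an entire function of order at most two.

With $f^*(z)=\overline{f(\bar z)}$, we have $\tilde U_j\tilde U_j^*=U_jU_j^*$. By Lemma 4.6, $\tilde U_j$ has the same divisor as $U_j$ or as $U_j^*$. Hadamard's theorem, applied on complex lines, shows that the quotient is the exponential of a polynomial of degree at most two. Thus, on $\mathbb R^2$,

$$\tilde U_j=e^{i\psi_j}\big(P_j+\mathcal D_jw\big)\qquad\text{or}\qquad\tilde U_j=e^{i\psi_j}\big(\overline{P_j}+\overline{\mathcal D_jw}\big),\tag{4.3}$$

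with a real polynomial $\psi_j$ of degree at most two.

In either case $\tilde U_j$ is a Gaussian plus a polynomial of degree $d\ge1$ times a second, non-proportional Gaussian. Here linear terms are allowed in the exponents. Such a decomposition is unique, because non-proportional Gaussians are linearly independent over the polynomials. Propagation preserves its form, summand by summand.

Hence $\tilde u=\tilde p+\tilde w$, where $\mathcal D_j\tilde p$ and $\mathcal D_j\tilde w$ are the two summands in (4.3) for every $j$. In particular $F(\tilde p)=F(p)$. By Lemma 4.1 we may assume $\tilde p=p$, after changing the constant phase of $\tilde u$.

Then (4.3) gives $T\tilde w=Tw$, so $\tilde w-w\in i\mathbb Rp$. Both $w$ and $\tilde w$ lie in $\mathcal W$, while $p$ does not. Thus $\tilde w=w$. ∎

### 4.4. Global stability results

*Proof of Theorem 2.3.* (a) Apply Proposition 4.4 to $u_0=p$. Condition (i) is Lemma 4.1, and (ii) follows from $C>0$.

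(b) By (2.3) it suffices to treat one triple of distances. Take a setup as in Theorem 2.2(b), and let $p'$ be the beam (2.5) with $A$ replaced by $2A$. As $\mathfrak f\to\infty$,

$$\operatorname{Re}Q_t^{-1}=(Q^{-1}Q_t)^{-1}A\,\overline{(Q^{-1}Q_t)}^{\,-1}\longrightarrow(1+\tau B)^{-1}A(1+\tau B)^{-1},$$

and the limit for $p'$ is twice as large. So (4.2) holds for large $\mathfrak f$.

Let $q$ be regular. Then so is $sq$ for $s\ne0$. By Lemma 4.5 and Propositions 4.4 and 4.7, the field $p+sqp'$ is stable for all real $s$ outside a discrete set. The functions $qp'$ with regular $q$ are dense in $L^2$. Letting $s\to1$ proves the claim. ∎

## 5. Discussion and conclusions

In the linearized problem, general astigmatism of the illumination can replace the support constraint of [17]. Among Gaussian beams it is also necessary, and three is the smallest possible number of holograms. The mechanism is two-dimensional. With one lateral variable the matrices $S_t$ are scalars, and the obstruction in the proof of Theorem 2.1(a) always applies.

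For the nonlinear problem, any three holograms give Lipschitz stability at a dense set of fields, against every square-integrable competitor. In the setups of Theorem 2.2(b) with $\mathfrak f$ large, the uniform estimate of Theorem 2.3(a) covers sufficiently small multiples of every perturbation $qp'$.

The results have several limitations.

- **The norm is weighted by the illumination.** It controls the object only where the beam is appreciable. The high-order modes that separate twisted from untwisted beams extend far into the faint wings of the beam. Finite detectors and partial coherence are not covered.
- **Good distances are not shown to form an open set.** A perturbation of size $\varepsilon$ changes $s_t^{\otimes n}$ by $O(n\varepsilon)$, so the linear estimates persist up to mode orders of about $C/\varepsilon$. By Lemma 3.3, any extension of [5] to non-algebraic rotations would enlarge the set of admissible distances.
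- **The nonlinear constants are not explicit.** They come from a compactness argument, and we have not determined how they depend on the field or on the Fresnel number.
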